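# The Price of One Reward per Specification in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with several temporal logic specifications can be given a separate reward for each and asked to maximise the weighted sum. We ask what this modularity costs against an adversary. Our measure is the horizon needed to bring the value of the rewarded game within $\varepsilon$ of the optimal weighted sum of satisfaction probabilities. For a joint reward, a horizon polynomial in $1/\varepsilon$ suffices. For separate rewards, the worst-case horizon is $2^{\Theta(1/\varepsilon)}$ in turn-based Markov games and $2^{2^{\Theta(1/\varepsilon)}}$ in concurrent ones. The upper bounds hold for all $\omega$-regular specifications, using rewards that are built without knowing the game, the weights or the other specifications. The lower bounds hold in one fixed game of each kind, even for rewards tailored to it. We also determine exactly which collections of specifications can force this growth.

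## 1 Introduction

Model-free reinforcement learning handles a Linear Temporal Logic (LTL) specification by converting it into rewards. When there are several specifications, one can convert them together or one at a time. The Almanac algorithm of Hammond, Abate, Gutierrez and Wooldridge [1] takes the second route. Each specification has its own automaton, reward and critic, and the critics meet only in a weighted sum. A specification can therefore be added, removed or reweighted without redesigning the others.

It is not clear that any rewards of this form are correct in all Markov games. An infinite-horizon specification can only be approximated by rewards earned in finite time, and a player may exploit two approximations that disagree about how often counts as "infinitely often". The patient rewards of [1] can be exploited even without an adversary (Appendix B.1). With an adversary, errors in both directions can be exploited, so conservative rewards do not help. This paper asks whether correct separate rewards exist, and how long a horizon they need.

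### 1.1 Related Work

Reward translations for a single specification are known for Markov decision processes (MDPs) [2, 3, 4] and turn-based games [5]. The closest multi-objective work, besides [1], is that of Hahn et al. [6]. They translate a weighted collection of $\omega$-regular objectives, taken together, into one scalar reward for an MDP. Avni et al. [7] study modularity for $\omega$-regular objectives on graphs, but compose policies rather than rewards. We know of no earlier bounds for separate rewards against an adversary.

In zero-sum games, parity values are limits of multi-discounted values [8]. Gimbert and Zielonka [9] and Karelovic and Zielonka [10] study real-valued extensions of parity payoffs, and Asadi et al. [11] give explicit discount factors for concurrent games. These approaches rank all events in one priority order, so the resulting rewards couple the specifications. Window parity objectives [12] also replace limits by bounded intervals, but do so conservatively.

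Our proofs borrow latest appearance records [13], the algebraic study of discounted values [14, 11], and the idea of changing the discount during play [15]. The lower bound uses the hide-or-run game [16, 17] and an argument similar to the ring constructions of Fischer, Lynch and Merritt [18].

### 1.2 Contribution

We construct separate rewards that are asymptotically correct in every finite zero-sum Markov game, and prove that their rates are optimal. Call two specifications *opposed* if one has no deterministic co-Büchi automaton and the other has no deterministic Büchi automaton. The basic example is $\mathsf{GF}a$ and $\mathsf{FG}b$. The worst-case horizon for error $\varepsilon$ is as follows.

| Rewards | No adversary | Turn-based | Concurrent |
|---|---|---|---|
| Joint | polynomial | polynomial | polynomial |
| Separate, no opposed pair | polynomial | polynomial | polynomial |
| Separate, some opposed pair | polynomial | $2^{\Theta(1/\varepsilon)}$ | $2^{2^{\Theta(1/\varepsilon)}}$ |

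Here "polynomial" is an upper bound $(1/\varepsilon)^{O(1)}$. Constants in the upper bounds depend on the game, specifications and weights. The lower bounds put equal weights on the opposed pair. We also show that any rewards attaining the turn-based rate fail to converge in a fixed concurrent game.

Sections 2 and 3 set up the problem. Section 4 gives the rewards and the upper bounds, and Section 5 gives the lower bounds. Every sketched proof is completed in Appendix A, and Appendix B contains examples.

## 2 Preliminaries

Superscripts $j\in\{1,\dots,m\}$ index specifications, $\mathbb I$ is an indicator, and logarithms have base 2. The letter $C$ denotes a constant that depends only on the game, automata and weights. It may change from line to line.

### 2.1 Markov Games

**Definition 1.** A zero-sum **Markov game (MG)** $G=(S,A^1,A^2,T)$ has finite state and action sets. At state $s_t$ the two players choose actions simultaneously, and $s_{t+1}$ is drawn from $T(s_t,a^1,a^2,\cdot)$. The game is **turn-based** if at each state the transition depends on at most one player's action. It is a **team game** if the transition never depends on player 2's action. A **policy** maps histories to distributions over actions. The **value** of a bounded measurable payoff $f$ from $s$ is
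$$\mathrm{val}_s[f]=\sup_{\pi^1}\inf_{\pi^2}\mathbb E_s^{\pi^1,\pi^2}[f].$$

General MGs are also called *concurrent*. Player 1 may represent a team with a shared random seed, as in the global policies of [1].

### 2.2 Specifications and Automata

Each specification $\varphi^j$ is an LTL formula, or any $\omega$-regular language, over an alphabet $\Sigma^j$. As in [1], it reads the play through its own labelling function $L^j:S\to\Sigma^j$, which we regard as part of the game.

We fix a deterministic Muller automaton $B^j$ for $\varphi^j$. Certain sets of its states are *accepting*, and a word is accepted when the set of states visited infinitely often is accepting. A *loop* is a non-empty set of reachable states in which every state reaches every state by a non-empty path inside the set.

**Definition 2.** For $j\ne k$, the specifications $\varphi^j$ and $\varphi^k$ are **opposed** if $B^j$ has a rejecting loop inside an accepting loop and $B^k$ has an accepting loop inside a rejecting loop.

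By Landweber's theorem [19], a language has a deterministic Büchi automaton exactly when no accepting loop of its Muller automaton lies inside a rejecting loop. Applying this also to the complement shows that Definition 2 agrees with Section 1.2.

## 3 Problem Statement

Given positive weights $w[j]$ with sum 1, the true payoff of a play $\rho$ is
$$\Phi(\rho)=\sum_j w[j]\,\mathbb I\big(L^j(\rho)\models\varphi^j\big).$$

**Definition 3.** A **return** of horizon $H$ is a $[0,1]$-valued function $f$ of the labels of $s_0,\dots,s_{H-1}$. It is **separate** if
$$f=\sum_j w[j]\,f^j\big(L^j(s_0),\dots,L^j(s_{H-1})\big)$$
for some $[0,1]$-valued functions $f^j$. Its **error** in $G$ is $e_G(f)=\max_s|\mathrm{val}_s[f]-\mathrm{val}_s[\Phi]|$.

Thus $f^j$ is the total reward issued for $\varphi^j$. It may use a clock and unlimited memory. Our question is the following.

> How large must the horizon of a separate return be for its error to be at most $\varepsilon$?

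## 4 Multi-Scale Window Returns

Our returns apply each acceptance condition to a finite time window, as though the states seen there were the states seen infinitely often. All specifications use the same windows. A player can distort the result at any chosen window length, but we show that only boundedly many suitably spaced lengths can be distorted at once.

### 4.1 Windows and Verdicts

**Definition 4.** A **ladder** is a sequence of positive integers $K_1<\dots<K_n=H$, each dividing the next. Level $i$ cuts $\{0,\dots,H-1\}$ into $K_i$ intervals of equal length, called **windows**. Let $W_i(t)$ be the level-$i$ window containing $t$. The **dyadic** ladder has $K_i=2^i$. The **squaring** ladder with integer base $K\ge2$ has $K_1=K$ and $K_{i+1}=K_i^2$.

Let $q^j_t$ be the state of $B^j$ after reading the labels of $s_0,\dots,s_t$. The *verdict* $\chi^j_i(t)$ is 1 if $\{q^j_{t'}:t'\in W_i(t)\}$ is accepting, and 0 otherwise. The *window return* is the separate return given by
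$$f^j=\frac1{nH}\sum_{i=1}^n\sum_{t<H}\chi^j_i(t).\tag{1}$$

It can be paid online using a clock and $n$ sets of automaton states. For each level $i$, collect the states seen in the current window, and pay $1/(nK_i)$ at the end of the window if that set is accepting.

### 4.2 Sound Levels

Let $z_t=(s_t,q^1_t,\dots,q^m_t)\in Z$ be the state of the product game. For $X\subseteq Z$, let $U(X)$ be the total weight of those $j$ for which the projection of $X$ to $B^j$ is accepting. Writing $\mathrm{Occ}(W)=\{z_t:t\in W\}$, we have
$$\sum_jw[j]\chi^j_i(t)=U\big(\mathrm{Occ}(W_i(t))\big).$$
The payoff $\Phi$ is $U$ applied to the set of product states visited infinitely often. Let $V_t$ be the value of this payoff in the product game started at $z_t$.

**Definition 5.** An interval $W$ is **settled** if some interval $W'$ ending immediately before it has $\mathrm{Occ}(W')=\mathrm{Occ}(W)$. Level $i$ is **sound** at time $t$ if $W_i(t)$ is settled and $U(\mathrm{Occ}(W_i(t)))\ge V_t$.

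If $W$ is settled, then $\mathrm{Occ}(W)$ projects to a loop of each $B^j$. Indeed, the play leads from any of its states in $W'$ to any of its states in $W$ without leaving the set.

Below, $\tau$ is uniform on $\{0,\dots,H-1\}$ and independent of the play.

**Lemma 1.** *Let $G$ be turn-based and use the dyadic ladder. Player 1 has a policy such that, against every opponent, $\mathbb E V_\tau\ge V_0$ and the expected number of unsound levels at $\tau$ is at most $C$.*

*Proof (Sketch).* Play optimally for $\Phi$ with finite memory. An event favouring the opponent can then recur only boundedly often, in expectation, before a more significant event occurs. Counting over the binary tree of windows turns this into a bound on the number of levels. ∎

**Lemma 2.** *Let $G$ be any MG and use the squaring ladder with base $K$. Player 1 has a policy such that, against every opponent, $\mathbb EV_\tau\ge V_0-C/K$ and, with probability at least $1-C/K$, at most $C$ levels are unsound at $\tau$.*

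*Proof (Sketch).* In concurrent games, progress may require taking risks. Player 1 follows optimal actions of multi-discounted games, choosing each discount according to the longest current window that still lacks a favourable event. This keeps the total risk at $O(1/K)$. The opponent can spoil level-$i$ windows with only $K_i^{O(1)}$ events, and these miss almost all windows a bounded number of levels further on. ∎

Both lemmas hold for any $[0,1]$-valued $U$. Exchanging the players and replacing $U$ by $1-U$ gives *dual* statements for player 2, with the inequalities involving $V$ reversed.

### 4.3 Convergence and Correctness

**Theorem 1.** *For all specifications and weights, the window return (1) has error*

1. *at most $C/\log H$ in every turn-based MG, using the dyadic ladder;*
2. *at most $C/\log\log H$ in every MG, using the squaring ladder with $K=n\ge2$.*

*Proof.* Since $U\ge0$ and $V_\tau\le1$,
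$$\mathbb Ef=\mathbb E\,\frac1n\sum_iU\big(\mathrm{Occ}(W_i(\tau))\big)\ \ge\ \mathbb EV_\tau-\frac1n\,\mathbb E\,\#\{\text{unsound levels at }\tau\}.$$
By Lemma 1 or Lemma 2, player 1 guarantees $V_0-C/n$. By the dual statements, player 2 guarantees at most $V_0+C/n$. In the first case $n=\log H$. In the second, $\log\log H=n-1+\log\log n\le2n$. ∎

The slow rates come from averaging over the unsound levels. A majority vote would discard those levels, but separate votes need not agree with any one window. The next theorem gives three situations in which voting works.

**Theorem 2.** *Use the squaring ladder, with $n$ a sufficiently large odd constant depending on the game, automata and weights. Each of the following returns has error at most $C/K=CH^{-2^{1-n}}$:*

1. *in any MG, the joint return $\frac1H\sum_t\operatorname{median}_i\sum_jw[j]\chi^j_i(t)$;*
2. *in any MG, if no two specifications are opposed, the separate return with $f^j=\frac1H\sum_t\operatorname{median}_i\chi^j_i(t)$;*
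3. *in any team game, the separate return with $f^j=\frac1H\sum_t\min_{i<n}\chi^j_i(t)$.*

*Proof.* Take $n>2C+1$, with $C$ as in Lemma 2 and its dual. Under the policy of Lemma 2, with probability at least $1-C/K$, a strict majority of levels are sound at $\tau$. On this event the median in part 1 is at least $V_\tau$.

For part 2, consider the verdict vectors $(\chi^j_i(\tau))_j$ of the sound levels. They come from nested loops, so two coordinatewise incomparable vectors would exhibit an opposed pair. Hence there is a least such vector. Each of its coordinates equal to 1 has median 1, so the weighted sum of the medians is at least $V_\tau$.

In both parts, player 1 therefore guarantees $V_0-C/K$. The dual arguments give the upper bounds.

For part 3, the dual of Lemma 2 gives, with probability at least $1-C/K$, a level $i<n$ whose weighted verdict is at most $V_\tau$. So every policy has expected return at most $V_0+C/K$.

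Conversely, fix a finite-memory policy optimal for $\Phi$ (Appendix A.4). It induces a finite Markov chain. The expected times to enter a bottom component, and to visit all of that component, are at most $C$. With probability $1-1/K$, the window $W_1(\tau)$ starts at time $K$ or later. The window $W_{n-1}(\tau)$ has length at least $K$. By Markov's inequality, with probability at least $1-C/K$, every $W_i(\tau)$ with $i<n$ sees exactly the states that are visited infinitely often. All these verdicts are then correct. ∎

## 5 Lower Bounds

The lower bounds use four deterministic games, which we call gadgets. In each round a gadget emits one bit of a word $x$ and one bit of a word $y$. The payoff is $I(x)-I(y)$, where $I$ indicates that a word has infinitely many ones.

- **Top** always emits $(x_t,y_t)=(1,0)$.
- In **Half**, player 1 chooses $x$, and $y$ retains the second, fourth, sixth, … ones of $x$.
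- In **Copy**, player 2 chooses $y$, and $x=y$.
- In **Duel**, the players move simultaneously and $(x_t,y_t)$ is given below. After a *hit*, $x_t=0$ forever and player 2 continues to choose $y_t$.

| Player 1 \ Player 2 | idle | wait | throw |
|---|---|---|---|
| hide | $(0,0)$ | $(0,1)$ | $(1,1)$ |
| run | $(0,0)$ | $(1,1)$ | $(0,1)$, hit |

Top has value 1 and the other gadgets have value 0. Any opposed pair can encode this payoff.

We prove the bound for a larger class of returns. In a separate return *with messages*, each player sends each $f^j$ a symbol from a finite set at every step, simultaneously with its action. Past messages are public, and $f^j$ may depend on those addressed to it. Messages can model auxiliary moves that resolve non-determinism in an automaton.

**Theorem 3.** *Suppose that $\varphi^1$ and $\varphi^2$ are opposed and $w[1]=w[2]=\bar w$. There are a turn-based MG $G_1$ and a concurrent MG $G_2$, depending only on the specifications, with the following property. For every separate return of horizon $H\ge2$, even with messages, the errors $e_1$ in $G_1$ and $e_2$ in $G_2$ satisfy*
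$$\bar w\le4\big(k+3+2^{-k}\log H\big)e_1+2k\,e_2\qquad\text{for all integers }k\ge0.\tag{2}$$
*Moreover,*
$$e_1\ge\frac{\bar w}{4\log H+12},\qquad e_2\ge\frac{\bar w}{6\log\log H+22}.$$

*Proof (Sketch).* A return that is accurate in Half and Copy barely notices when the number of ones is halved. Yet about $\log H$ halvings turn $1^H$ into $0^H$, and Top requires these two words to be distinguished. In Duel, player 2 can emit $M$ ones while conceding only $2\sqrt M$ in expectation. With Duel, about $\log\log H$ reductions suffice. ∎

Theorems 1–3 give the table in Section 1.2. Inequality (2) also shows that the two rates in Theorem 1 need different returns.

**Corollary 1.** *In the setting of Theorem 3, if a sequence of separate returns with $H\to\infty$ has $e_1=O(1/\log H)$, then $\liminf e_2>0$.*

*Proof.* Suppose $e_1\le a/\log H$. Fix $k\ge1$ with $4a2^{-k}\le\bar w/2$. Then (2) gives $\liminf e_2\ge\bar w/(4k)$. ∎

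*Remark 1.* A discounted return $(1-\gamma)\sum_t\gamma^tr_t$, with history-dependent rewards in $[0,1]$, is within $\exp(-1/(1-\gamma))$ of a return of horizon $\lceil(1-\gamma)^{-2}\rceil$. Both asymptotic lower bounds therefore hold with $1/(1-\gamma)$ in place of $H$.

*Remark 2.* Our guarantees concern values, since a return of horizon $H$ cannot constrain later behaviour. Still, Theorem 1 applies to the game obtained by fixing a finite-memory policy of player 1. Within any finite class of such policies, those maximising the worst-case window return are therefore best in the class for $\Phi$ once $H$ is large. We have not determined the optimal horizon for returns tuned to one fixed vector of unequal weights.

## A Proofs

### A.1 The Record Game

A *record* is a pair $(\ell,X)$, where $\ell$ is an ordering of $Z$ with the current state first and $X\subseteq Z$. When the product game moves to $z$, the set $X$ becomes the set of entries of $\ell$ up to and including $z$. Then $z$ is moved to the front. Records are determined by the history, so adding them does not change the available policies.

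Number the records $1,\dots,d$ in order of non-increasing $|X|$, and put $u(p)=U(X)$ for record $p=(\ell,X)$. Let $p_t$ be the record at time $t$. Let $\mu(W)=\min_{t\in W}p_t$, and let $\mu_\infty$ be the least record visited infinitely often.

**Lemma 3.** *If $W$ is settled, then $u(\mu(W))=U(\mathrm{Occ}(W))$. Also, $\Phi=u(\mu_\infty)$.*

*Proof.* Let $W'$ witness that $W$ is settled, and put $Y=\mathrm{Occ}(W)$. For $t\in W$, the previous occurrence $t'$ of $z_t$ lies in $W'\cup W$. The set in record $p_t$ is therefore $\{z_{t'},\dots,z_{t-1}\}\subseteq Y$. It equals $Y$ when $t$ is the latest of the first occurrences of states in $W$. So the least record in $W$ has set $Y$.

For the second claim, apply the first to two consecutive late intervals, each containing exactly the records that are visited infinitely often. ∎

### A.2 Multi-Discounted Values

For $\lambda\in(0,1)^d$, consider the record game that stops at $p$ with probability $\lambda_p$ and then pays $u(p)$. By Shapley's theorem [20], its value $v_\lambda\in[0,1]^d$ is the unique solution of
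$$v_\lambda(p)=\lambda_pu(p)+(1-\lambda_p)M_\lambda(p).\tag{3}$$
Here $M_\lambda(p)$ is the value of the matrix game with entries $\sum_{p'}T(p,a^1,a^2,p')v_\lambda(p')$.

Put $\lambda_0=1/2$ and $\Lambda_D=\{\lambda:\lambda_p\le\lambda_{p-1}^D\text{ for all }p\ge1\}$. Regions of this shape also appear in [11].

**Lemma 4.** *There are $D\ge1$ and $v\in[0,1]^d$ such that, for all $\lambda,\lambda'\in\Lambda_D$:*

1. $\|v_\lambda-v\|_\infty\le\lambda_1^{1/D}$;
2. *if $\lambda_k=\lambda'_k$ for all $k<p$, then $\|v_\lambda-v_{\lambda'}\|_\infty\le\max(\lambda_p,\lambda'_p)^{1/D}$.*

*Proof.* We use three standard facts [21, Chapter 2]. Sets that are first-order definable over the real field are semi-algebraic. A bounded semi-algebraic function of one variable has one-sided limits. The graph of a semi-algebraic function lies in the zero set of a non-zero polynomial.

Say that a statement about $(\lambda_1,\dots,\lambda_p)$ holds *eventually* if it holds throughout $\Lambda_D$ for all large $D$.

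*Step 1. If $P(\lambda_1,\dots,\lambda_p)$ is a non-zero polynomial, then for some $E$, eventually $|P|\ge\lambda_p^E$.*

Choose the monomial of $P$ with the least exponent of $\lambda_p$, breaking ties by $\lambda_{p-1}$, and so on. Take another monomial, and let $k$ be the largest index at which their exponents differ. For $D\ge\deg P$, its ratio to the chosen monomial is at most $\lambda_k/\lambda_{k-1}^{\deg P}\le2^{\deg P-D}$. So eventually $|P|$ is at least half the absolute value of the chosen term, and hence at least a constant times $\lambda_p^{\deg P}$. As $\lambda_p\le1/2$, the constant can be absorbed into the exponent.

*Step 2. If $\theta(\lambda_1,\dots,\lambda_p)\in(0,1]$ is semi-algebraic and eventually defined, then for some $E$, eventually $\theta\ge\lambda_p^E$.*

Take a non-zero polynomial $P(\lambda,y)$ vanishing on the graph of $\theta$. Dividing by a power of $y$, we may assume $P(\lambda,0)\not\equiv0$. Since $P$ is Lipschitz on the unit cube, $|P(\lambda,0)|=|P(\lambda,0)-P(\lambda,\theta)|\le C\theta$. Now apply Step 1.

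*Step 3.* By (3), each coordinate $g_d(\lambda)$ of $v_\lambda$ is semi-algebraic. Define $g_{p-1}=\lim_{\lambda_p\downarrow0}g_p$ for $p=d,\dots,1$. These functions are semi-algebraic with values in $[0,1]$. The constants $g_0$ form the vector $v$.

Fix $p$. Write $\xi=(\lambda_1,\dots,\lambda_{p-1})$ and $h(\xi,x)=g_p(\xi,x)-g_{p-1}(\xi)$. Take a non-zero polynomial $P(\xi,x,y)$ that vanishes on the graph of $h$ and is not divisible by $x$. Write
$$P(\xi,0,y)=y^k\big(a(\xi)+yQ(\xi,y)\big),\qquad a\not\equiv0.$$
By Step 1, eventually $a(\xi)\ne0$. Fix such a $\xi$ and let $x\downarrow0$. Then $h\to0$ and $P(\xi,0,h)=O(x)$, so $|h|^k=O(x)$. Hence $k\ge1$, and $|h|\le x^{1/(k+1)}$ for all small $x$.

Let $\theta(\xi)$ be the largest number in $(0,1]$ such that this bound holds for all $x<\theta(\xi)$. By Step 2, eventually $\theta(\xi)\ge\lambda_{p-1}^E>\lambda_p$. Thus there is $\alpha>0$ such that eventually $|g_p-g_{p-1}|\le\lambda_p^\alpha$, for every $p$ and every coordinate of $v_\lambda$.

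Telescoping gives $|g_d-g_{p-1}|\le d\lambda_p^\alpha$. Both claims follow because $2d\,x^\alpha\le x^{1/D}$ for $x\le2^{-D}$ and $D$ large. ∎

### A.3 Changing the Discounts During Play

Call a record $p$ *good* if $u(p)\ge v(p)$, and *bad* otherwise. Choose $\eta\in(0,1]$ no larger than any non-zero distance between two of the numbers $u(p),v(p')$, including two of the same kind. Fix an integer $c$ with $2^c\ge2D$ and an integer $K\ge4/\eta$. Put $K_i=K^{2^{i-1}}$ for all $i\ge1$, so that $\sum_i1/K_i\le2/K$.

Let time range over $0\le t<H$, allowing $H=\infty$. A *schedule* consists of positive integers $i_1(t)\le\dots\le i_d(t)$, determined by $p_0,\dots,p_{t-1}$, such that on every play:

- **(S1)** for all $p$ and $i$, the truth value of "$i_p(t)\le i$" changes at most $2K_i$ times;
- **(S2)** for all good $p$ and all $i$, at most $K_i$ times $t$ have $p_t=p$ and $i_p(t)=i$.

A schedule defines discounts $\lambda_p(t)=1/K_{i_p(t)+cp}$. The associated policy of player 1 uses an optimal mixed action in the matrix game defining $M_{\lambda(t)}(p_t)$.

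**Lemma 5.** *For every schedule and every opponent, this policy satisfies:*

1. *$\mathbb E\,v(p_t)\ge v(p_0)-8d/K$ for all $t$;*
2. *$\mathbb E\sum_t\lambda_{p_t}(t)\,\mathbb I(p_t\text{ is bad})\le C$;*
3. *the expected number of changes of $v(p_t)$ is at most $C$.*

*Proof.* We have $\lambda_1(t)\le K^{-2^c}$ and $\lambda_p(t)\le\lambda_{p-1}(t)^{2^c}$, so $\lambda(t)\in\Lambda_D$. Put $Y_t=v_{\lambda(t)}(p_t)$. By Lemma 4,
$$|Y_t-v(p_t)|\le1/K\le\eta/4.\tag{4}$$
Define the following quantity, which is known at time $t$:
$$\delta_t=\|v_{\lambda(t+1)}-v_{\lambda(t)}\|_\infty+\lambda_{p_t}(t)\,\mathbb I(p_t\text{ is good}).$$

Suppose $\lambda(t+1)\ne\lambda(t)$. Let $p$ be the first coordinate that changes, and let $i=\min(i_p(t),i_p(t+1))$. By Lemma 4, the first term of $\delta_t$ is at most $K_{i+c}^{-1/D}\le K_i^{-2}$. By (S1), each pair $(p,i)$ arises at most $2K_i$ times. The first terms therefore sum to at most $4d/K$. By (S2), the second terms sum to at most $d\sum_iK_i/K_{i+1}\le2d/K$. Hence $\sum_t\delta_t\le6d/K$ on every play.

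Write $p=p_t$, $\lambda=\lambda(t)$ and $M=M_\lambda(p)$. Equation (3) gives
$$M-Y_t=\lambda_p\big(M-u(p)\big)=\frac{\lambda_p}{1-\lambda_p}\big(Y_t-u(p)\big).$$
This is always at least $-\lambda_p$. If $p$ is bad, then by (4) it is at least $\eta\lambda_p/2$. The policy makes the conditional expectation of $v_\lambda(p_{t+1})$ at least $M$. So
$$\mathbb E[Y_{t+1}-Y_t\mid\text{history up to }t]\ge\tfrac\eta2\lambda_{p_t}(t)\,\mathbb I(p_t\text{ is bad})-\delta_t.\tag{5}$$
Summing (5), and using (4) and $0\le Y_t\le1$, proves parts 1 and 2. If $H$ is finite, the last time step adds at most 1 to the sum in part 2.

Finally, $(Y_{t+1}-Y_t)^2=Y_{t+1}^2-Y_t^2-2Y_t(Y_{t+1}-Y_t)$. With (5), this gives
$$\mathbb E\sum_t(Y_{t+1}-Y_t)^2\le1+12d/K.$$
By (4), every change of $v(p_t)$ contributes at least $\eta^2/4$ to the sum. This proves part 3. ∎

The next fact is of a known kind [8, 9, 10]. We include the short proof for completeness.

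**Lemma 6.** *For the payoff $\Phi$, each player can guarantee $v(p_0)$ up to any positive error. In particular, $V_t=v(p_t)$.*

*Proof.* Take $H=\infty$. Let $i_p(t)$ be the least $i$ such that fewer than $K_i$ visits to good records $\le p$ occur before time $t$. This is a schedule: the truth value in (S1) changes at most once, and each visit counted in (S2) increases a count that is below $K_i$.

If $\mu_\infty=p$ is bad, then $\lambda_p(t)$ is eventually constant and the sum in Lemma 5(2) diverges. So $\mu_\infty$ is almost surely good. By Lemma 5(3), $v(p_t)$ is almost surely eventually constant, and the constant must be $v(\mu_\infty)$. By Lemmas 3 and 5(1),
$$\mathbb E\,\Phi=\mathbb E\,u(\mu_\infty)\ge\lim_t\mathbb E\,v(p_t)\ge v(p_0)-8d/K.$$
Exchanging the players and replacing $u$ by $1-u$ replaces $v_\lambda$ by $1-v_\lambda$ and $v$ by $1-v$. This gives the guarantee for player 2. Now let $K\to\infty$. ∎

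By Lemmas 3 and 6, level $i$ is sound at $t$ whenever $W=W_i(t)$ has these three properties:

- **(a)** $W$ is settled;
- **(b)** $v(p_{t'})$ is constant for $t'\in W$;
- **(c)** $\mu(W)$ is good.

### A.4 Proof of Lemma 1

In a finite turn-based game with payoff $u(\mu_\infty)$, both players have deterministic memoryless policies that are optimal from every state. This is Theorem 5 of [9] with all priorities distinct. Fix such a policy for player 1 in the record game.

The payoff ignores finite prefixes. So $v(p_t)$ is a submartingale against every opponent, and $\mathbb EV_\tau\ge V_0$. It remains to show that the windows violating (a), (b) or (c), over all levels, have expected total length at most $CH$.

*Property (a).* The first windows of the levels have total length at most $H$. Any other window $W$ is settled unless some $z\in Z$ occurs in exactly one of $W$ and the preceding window of its level.

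In that case, the window lacking $z$ is the first or last window of its level inside a maximal $z$-free interval $J$. Given $z$ and $J$, this accounts for at most two windows $W$ per level, and only at levels whose windows have length at most $|J|$. Their total length is at most $4|J|$. Summing over $J$ and $z$ gives at most $4|Z|H$.

*Property (b).* The squared increments of a $[0,1]$-valued submartingale have expected sum at most 1. So $v(p_t)$ changes at most $\eta^{-2}$ times in expectation. Each change affects at most one window per level, and these windows have total length at most $H$.

*Property (c).* Fix a bad record $p$. In the MDP left to player 2, let $r$ be the maximum probability of returning from $p$ to $p$ without visiting a smaller record. This maximum is attained, since it is a reachability problem in a finite MDP. If $r=1$, player 2 could repeat the return forever and force the payoff $u(p)<v(p)$, contradicting optimality. So $r<1$.

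Let $R_t$ count the visits to $p$ from time $t$ until a smaller record is next visited. Then $\mathbb ER_t\le1/(1-r)$.

Call $W$ a *$p$-window* if $\mu(W)=p$. Call it *branching* if both its halves are $p$-windows. Let $A$ be the total length of the $p$-windows, and $B$ that of the branching ones. The maximal $p$-windows are disjoint, and every other $p$-window is a half of a $p$-window. Therefore
$$A\le H+B+\tfrac12(A-B),\qquad\text{that is,}\qquad A\le2H+B.$$

Fix $t$, and consider the branching $p$-windows whose left half contains $t$. Their right halves are disjoint. Each right half contains a visit to $p$, with no smaller record between $t$ and that visit. So there are at most $R_t$ such windows, and $B\le2\sum_{t<H}R_t$. Thus $\mathbb EA\le CH$. Summing over bad $p$ completes the proof. ∎

### A.5 Proof of Lemma 2

By enlarging $C$, we may assume $K\ge4/\eta$. Let $i_p(t)$ be the least $i$ such that $W_i(t)$ contains no visit to a good record $\le p$ before time $t$. It exists because $W_n(t)=\{t\}$, and it is non-decreasing in $p$.

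The windows are nested, so for $i\le n$ we have $i_p(t)\le i$ exactly when $W_i(t)$ contains no such visit. Within a level-$i$ window this statement starts true and can only turn false, which gives (S1). If $p$ is good, a visit to $p$ makes it false for the rest of the window, which gives (S2).

Player 1 uses the policy of this schedule. Lemma 5(1) gives the bound on $\mathbb EV_\tau$. Put $b=cd$. We show that each of the following events has probability at most $C/K$.

1. *The value $v(p_t)$ is not constant on $W_1(\tau)$.* There are $K$ windows at level 1, so the bound follows from Lemma 5(3).

2. *For some $i\ge2$, the window $W_i(\tau)$ contains the first occurrence in $W_{i-1}(\tau)$ of some product state.* At most $|Z|K_{i-1}$ of the $K_i$ windows at level $i$ do so. The probability is at most $\sum_i|Z|K_{i-1}/K_i\le2|Z|/K$.

3. *For some $i\le n-b-1$, the records $\mu(W_i(\tau))$ and $\mu(W_{i+b+1}(\tau))$ are equal and bad.* Call $t$ *$i$-marked* if $p_t=\mu(W_i(t))$ and this record is bad. Then $W_i(t)$ contains no good record $\le p_t$, so $i_{p_t}(t)\le i$ and $\lambda_{p_t}(t)\ge1/K_{i+b}$. By Lemma 5(2), the expected number of $i$-marked times is at most $CK_{i+b}$. The event requires $W_{i+b+1}(\tau)$ to contain such a time. Its probability is therefore at most $\sum_iCK_{i+b}/K_{i+b+1}\le2C/K$.

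Suppose none of these events occurs. Then (b) holds at every level.

The non-empty sets $\mathrm{Occ}(W_i(\tau))$ decrease with $i$. So all but at most $|Z|$ levels satisfy $i\ge2$ and $\mathrm{Occ}(W_i(\tau))=\mathrm{Occ}(W_{i-1}(\tau))$. At such a level, the part of $W_{i-1}(\tau)$ before $W_i(\tau)$ contains all the first occurrences, and so witnesses (a).

Finally, $\mu(W_i(\tau))$ is non-decreasing in $i$, so it takes each bad value at most $b+1$ times. Hence at most $|Z|+d(b+1)$ levels are unsound. ∎

### A.6 Proof of Theorem 3

**Step 1: the values of the gadgets.** The payoff is always 1 in Top, and always 0 in Half and Copy. In Duel, player 2 holds the payoff to 0 by idling.

Fix $\delta\in(0,1)$, and let player 1 run with probability $\delta2^{-h-1}$ when $x$ has $h$ ones so far. For each $h$, the first throw either hits or increases $h$. So the probability of a hit is at most $\delta$. Before a hit, each wait increases $h$ with a positive probability that depends only on $h$. Almost surely, therefore, a play without a hit has $I(x)\ge I(y)$. Player 1 thus guarantees $-\delta$, and Duel has value 0.

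**Step 2: encoding the gadgets.** For $j=1,2$, let $X^j\subseteq Y^j$ be the loops of Definition 2. After exchanging the indices if necessary, $Y^1$ and $X^2$ are the accepting ones.

Choose a non-empty word $\alpha^j$ leading to a state of $X^j$. By extending these words inside the loops, make $|\alpha^1|=|\alpha^2|$. At the state reached, choose non-empty closed walks that visit exactly $X^j$ and exactly $Y^j$, with labels $\beta^j_0$ and $\beta^j_1$. By taking powers, give all four labels the same length.

Expand each gadget into a finite game in which
$$L^1\text{ spells }\alpha^1\beta^1_{x_1}\beta^1_{x_2}\cdots\qquad\text{and}\qquad L^2\text{ spells }\alpha^2\beta^2_{y_1}\beta^2_{y_2}\cdots.$$
The actions of a round are taken at the step before its block begins. All other labellings are constant, and the same in every gadget.

Then $\varphi^1$ holds exactly when $I(x)=1$, and $\varphi^2$ holds exactly when $I(y)=0$. So $\Phi=\bar w(I(x)-I(y))+\kappa$ for a constant $\kappa$. Let $G_1$ be the disjoint union of Top, Half and Copy, and let $G_2$ also include Duel. Note that $e_1\le e_2$.

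Write the given return as $f=\bar w(P-N)+\kappa$, where $N=1-f^2\in[0,1]$. Then $N$ depends only on the first $H$ bits of $y$ and the messages to $f^2$, which we call *$y$-messages*. Likewise, $P$ depends only on the first $H$ bits of $x$ and the remaining messages, which we call *$x$-messages*.

Put $\epsilon_1=e_1/\bar w$ and $\epsilon_2=e_2/\bar w$. With payoff $P-N$, each gadget is a finite game with perfect recall, so both players have optimal policies. Its value is within $\epsilon_1$ of the value in Step 1, or within $\epsilon_2$ for Duel.

**Step 3: a ring of gadgets.** Fix $k\ge0$. Put $l=\lceil2^{-k}\log H\rceil+1$ and $r=k+l+1$. Run the following games simultaneously for $H$ rounds:
$$\mathrm{Top},\ \mathrm{Half}_1,\ \mathrm{Relay}_1,\ \mathrm{Half}_2,\ \dots,\ \mathrm{Relay}_{r-1},\ \mathrm{Half}_r.$$
The first $k$ relays are instances of Duel, and the other $l$ are instances of Copy. Player 2 plays optimally for $P-N$ in every Half. Player 1 plays optimally in all the other gadgets.

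We script the remaining players so that $\mathrm{Half}_i$ emits $(x^i,y^i)$ and $\mathrm{Relay}_i$ emits $(x^{i+1},y^i)$, with $x^1=1^H$. Top emits $(x^1,0^H)$. The script is as follows.

- In $\mathrm{Half}_i$, player 1 plays the current bit of $x^i$.
- In a Copy, or in a Duel after a hit, player 2 plays the current bit of $y^i$.
- In a Duel before a hit, player 2 idles if the current bit of $y^i$ is 0. Otherwise it throws if player 1's current probability of running is at least $\theta_i=H^{-2^{-i}}$, and waits if that probability is smaller.
- Top and $\mathrm{Half}_1$ share their $x$-messages, as do $\mathrm{Relay}_i$ and $\mathrm{Half}_{i+1}$. The games $\mathrm{Half}_i$ and $\mathrm{Relay}_i$ share their $y$-messages, as do $\mathrm{Half}_r$ and Top. In each such pair the optimal players have opposite roles, and each scripted player repeats the current message of the optimal player in the other gadget.

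At each step, the optimal players first draw their moves independently, each using the history of its own gadget. The scripted moves are then computed from left to right. A scripted move depends only on the past and on the current draws in *other* gadgets. Given the past, it is therefore independent of the opposing move. So each optimal player faces a legitimate randomised opponent, and its guarantee applies.

**Step 4: counting ones.** Let $|x|$ be the number of ones in $x$. Consider $\mathrm{Relay}_i$ with $i\le k$. Waits produce at most $\theta_i\,\mathbb E|y^i|$ ones of $x^{i+1}$ in expectation. Each throw hits with conditional probability at least $\theta_i$, and there is at most one hit. So the expected number of throws is at most $1/\theta_i$. It follows that
$$\mathbb E|y^{i+1}|\le\tfrac12\mathbb E|x^{i+1}|\le\tfrac12\big(\theta_i\,\mathbb E|y^i|+1/\theta_i\big).$$
Starting from $|y^1|\le H$, induction gives $\mathbb E|y^{k+1}|\le H^{2^{-k}}$. The remaining $l$ halvings give
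$$\Pr(y^r\ne0^H)\le\mathbb E|y^r|\le\tfrac12.$$

**Step 5: summing around the ring.** Let $P_i$ be the expectation of $P$ on $x^i$ and its messages. Let $N_i$ be the expectation of $N$ on $y^i$ and its messages. The guarantees in Half and in the relays give
$$P_i-N_i\le\epsilon_1,\qquad N_i-P_{i+1}\le\begin{cases}\epsilon_2&i\le k,\\ \epsilon_1&i>k.\end{cases}$$
Adding these inequalities yields $P_1-N_r\le(2r-1)\epsilon_1+k\epsilon_2$.

When $y^r=0^H$, the function $N$ takes the same value in Top and in $\mathrm{Half}_r$. Since $N\in[0,1]$, the guarantee in Top and Step 4 give $P_1-N_r\ge\frac12-\epsilon_1$. Hence
$$\tfrac12\le2r\epsilon_1+k\epsilon_2.$$
As $r\le k+3+2^{-k}\log H$, this proves (2).

Taking $k=0$ gives the bound on $e_1$. Taking $k=\lceil\log\log H\rceil$ and using $e_1\le e_2$ gives $\bar w\le(6k+16)e_2$, which implies the bound on $e_2$. ∎

## B Examples

### B.1 Sums of Patient Returns

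After normalisation, the patient return of [1] is $1-\gamma^{N^j}$, where $N^j$ counts visits to the accepting states of the $j$th Büchi automaton. Consider a team that can stay in a state labelled $a$ or move permanently to a state labelled $b$. Give $\mathsf{GF}a$ weight $2/3$ and $\mathsf{GF}b$ weight $1/3$, and use their usual two-state automata.

The true value is $2/3$. Staying for a long time and then moving earns a return arbitrarily close to 1. The error is therefore $1/3$ for every $\gamma\in(0,1)$.

A policy that eventually moves with probability $q$ has return at most $2/3+q/3$ and true payoff $2/3-q/3$. So policies that are nearly optimal for the return are nearly the worst for the specifications.

### B.2 A Single Window Length

Give $\mathsf{GF}a$ and $\mathsf{FG}\neg b$ weight $1/2$ each, with automata that remember the last letter. Play Half, with $a$ marking the ones of $x$ and $b$ marking the ones of $y$. Every play has true payoff $1/2$.

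Suppose verdicts are taken at a single level, which has an even number of windows of length at least two. Player 1 puts one $a$ in each window, so $b$ appears in only every second window. The return is $3/4$, however long or numerous the windows are. Averaging over levels is what removes this error.
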